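\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\fP}{\mathfrak P}
\newcommand{\AW}{\mathcal{AW}_2}
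\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{H\"older Stability of Model Calibration by Semimartingale Optimal Transport, with the Optimal Exponent for Vanilla Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify how the model selected by semimartingale optimal transport depends on finitely many quoted option prices. Chassagneux, Cr\'epey, Loeper, and Ruelland proved that the optimal law is continuous in the adapted Wasserstein distance of order two, without a rate. We prove that it is locally H\"older continuous, in every dimension, for bounded uniformly continuous payoffs, and without their non-degeneracy assumptions. The exponent depends only on the dimension and on the bounds imposed on the characteristics. The estimate extends to nearly optimal laws, Markovian or not. In dimension one, for puts and other payoffs with finitely many kinks, we obtain the exponent $1/2$ under their hypotheses. This exponent is the best possible: for every $\gamma>1/2$, we exhibit a local volatility calibration to six puts that satisfies all these hypotheses and is not $\gamma$-H\"older at any point of a nonempty open set of prices. In particular, Lipschitz stability of the multipliers does not extend to the optimal law.
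\end{abstract}

\section*{Introduction}

Option prices are observed with errors, and a calibrated model is then used to value and hedge other contracts. One therefore needs to know how far the model can move when the quotes are perturbed by a given amount. This paper studies that question when the model is selected by semimartingale optimal transport.

More precisely, let $\Pi(\bQ)$ be the vector of prices that a semimartingale law $\bQ$ assigns to finitely many European payoffs with several maturities. For a convex running cost $F$ and quotes $\pi$, consider
\[
 \cV(\pi):=\inf_{\Pi(\bQ)=\pi}\E^{\bQ}\int_0^T F(t,X_t,\alpha^\bQ_t,\beta^\bQ_t)\,dt,
 \qquad \fP:=\{\pi:\cV(\pi)<\infty\},
\]
where the drift $\alpha^\bQ$ and the covariance $\beta^\bQ$ may depend on the past. Chassagneux, Cr\'epey, Loeper, and Ruelland~\cite{CCLRb} proved that this problem is well posed under ellipticity, regularity, and non-degeneracy assumptions. On $\inte\fP$, the Lagrange multiplier is locally Lipschitz in $\pi$, and the optimal law $\bP^{\star,\pi}$ is continuous for the adapted Wasserstein distance $\AW$ \cite[Theorem~3.2]{CCLRb}. They point out that their proof gives no rate for the law. The obstacle is that the Lipschitz constant of the optimal volatility may blow up at each maturity, and Gr\"onwall's inequality exponentiates this constant.

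\medskip

We first show that on each compact subset of the relative interior of $\fP$,
\begin{equation}\label{eq:intro}
 \AW\bigl(\bP^{\star,\pi},\bP^{\star,\pi'}\bigr)\le C|\pi-\pi'|^\gamma
\end{equation}
(Theorem~\ref{thm:holder}). The exponent $\gamma>0$ does not depend on the payoffs or on the number of maturities. The same theorem bounds the distance from $\bP^{\star,\pi}$ to any law of finite cost by a power of its pricing error and excess cost. The proof uses a coupling whose cost grows only polynomially with the regularity constant of the coefficients (Proposition~\ref{prop:coupling}).

We then determine the best exponent for one underlying asset and vanilla payoffs. In this case \eqref{eq:intro} holds with $\gamma=1/2$, and the time marginals are locally Lipschitz in $\pi$ for the Wasserstein distance of order one (Theorem~\ref{thm:half}). The main step is to bound the expected time integral of the squared spatial derivative of the optimal coefficients, up to maturity. No exponent larger than $1/2$ is valid for all costs, even for put options and variances confined to $[1,2]$ (Theorem~\ref{thm:sharp}).

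Theorem~\ref{thm:holder} needs only part of the hypotheses of \cite[Theorem~3.2]{CCLRb}: linear independence of the payoffs and non-degeneracy of the Hamiltonian are both dropped. Theorem~\ref{thm:half} places no further condition on the cost, and the examples of Theorem~\ref{thm:sharp} satisfy all the hypotheses of~\cite[Theorem~3.2]{CCLRb}.

\medskip

Duality for transport along semimartingales was established by Tan and Touzi~\cite{TT}, and the formulation with finitely many price constraints comes from Guo, Loeper, and Wang~\cite{GLW}. Stability of regularized calibration was studied by Samperi~\cite{Sam} and Cr\'epey~\cite{Cre}, in other topologies. The closest work is~\cite{CCLRb}, with its companion article~\cite{CCLRa}. We take from it the duality theory, the identity behind Lemma~\ref{lem:gap}, and the strong convexity of the dual value map. We know of no earlier rate in $\AW$ for this problem.

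The distance $\AW$ and its applications to hedging are due to Backhoff-Veraguas, Bartl, Beiglb\"ock, and Eder~\cite{BBBE}. For scalar diffusions, optimality of the synchronous coupling is studied by Bion-Nadal and Talay~\cite{BT} and by Backhoff-Veraguas, K\"allblad, and Robinson~\cite{BKR}. Bayraktar and Lim~\cite{BL} bound $\AW$ by relative entropy, with a constant exponential in the square of the Lipschitz constant. Their bound does not apply here, since a change of volatility makes the relative entropy infinite.

Several of our tools have earlier sources. The coupling is a variant of those of Lindvall and Rogers~\cite{LR} and Chen and Li~\cite{CL}. It is switched off near the diagonal and analysed through a concave function of the distance, as in Eberle~\cite{Ebe} and Eberle and Zimmer~\cite{EZ}. In dimension one we use the regularized absolute value of Yamada and Watanabe~\cite{YW} and a weight inspired by Zvonkin~\cite{Zvo}. The idea of measuring Sobolev regularity against the law of the solution appears in Champagnat and Jabin~\cite{CJ}. The lower bound uses an oscillation argument of Hille~\cite{Hil}.

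\medskip

Section~\ref{sec:framework} sets out the problem and its dual. Section~\ref{sec:holder} proves H\"older stability in arbitrary dimension, and Section~\ref{sec:half} identifies the exponent in dimension one. Appendices~\ref{app:interior} and~\ref{app:oned} contain the PDE estimates.

\section{The calibration problem and its dual}\label{sec:framework}

\subsection{Notation and probabilistic framework}

Fix $x_0\in\R^d$, maturities $0=\tau_0<\dots<\tau_P=T$, and constants $0<\kappa\le\Lambda$. Throughout the paper, $s$ denotes the time to the next maturity:
\[
 s:=\tau_p-t\qquad\text{for }t\in[\tau_{p-1},\tau_p).
\]
We write $\theta=(\alpha,\beta)$ and $z=(a,b)$ for pairs consisting of a vector and a symmetric matrix, with $\langle\theta,z\rangle=\alpha\cdot a+\operatorname{Tr}(\beta b)$. Set
\[
 \Theta:=\{|\alpha|\le\Lambda,\ \kappa I\preceq\beta\preceq\Lambda I\},\qquad
 \cD u:=(\nabla_xu,\tfrac12\nabla_x^2u),\qquad
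 \cL^\theta u:=\partial_tu+\langle\theta,\cD u\rangle .
\]
A \emph{feedback} is a Borel map $\theta:[0,T)\times\R^d\to\Theta$. Its volatility $\sigma=\beta^{1/2}$ is a Lipschitz function of $\theta$. Positive constants $c$ and $C$ may change from line to line.

Let $\cS$ be the set of laws $\bQ$ on $C([0,T];\R^d)$ under which the canonical process is a semimartingale $X=x_0+A^X+M^X$ with $dA^X=\alpha^\bQ dt$, $d\langle M^X\rangle=\beta^\bQ dt$, and $\theta^\bQ=(\alpha^\bQ,\beta^\bQ)\in\Theta$. A coupling $(X,Y)$ of two such laws is \emph{bicausal} if, for each $t$, the $\sigma$-fields $\mathcal F^Y_t$ and $\mathcal F^X_T$ are conditionally independent given $\mathcal F^X_t$, and likewise with $X$ and $Y$ exchanged. Its cost is
\[
 \cC:=\E\Bigl[\operatorname{Tr}\langle M^X-M^Y\rangle_T+\operatorname{Var}_{[0,T]}(A^X-A^Y)^2\Bigr],
\]
where $\operatorname{Var}$ is total variation. The infimum of $\cC$ over bicausal couplings is $\AW^2$.

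Under a bicausal coupling both decompositions hold in the joint filtration, and $\AW$ is a metric; see \cite[Section~3]{BBBE}, whose proofs apply in any dimension. This metric is bounded on $\cS$. Doob's inequality gives
\begin{equation}\label{eq:doob}
 \E\sup_{t\le T}|X_t-Y_t|^2\le8\,\cC .
\end{equation}

\subsection{Calibration problem}

Let $G_1,\dots,G_{MP}$ be payoffs, $M$ for each maturity, and let $\tau_{p(i)}$ be the maturity of $G_i$. For $\bQ\in\cS$, put
\[
 \Pi(\bQ):=\bigl(\E^\bQ G_i(X_{\tau_{p(i)}})\bigr)_{i},\qquad
 \cJ(\bQ):=\E^\bQ\int_0^TF(t,X_t,\theta_t^\bQ)\,dt .
\]
Thus $\cV(\pi)=\inf\{\cJ(\bQ):\Pi(\bQ)=\pi\}$. The Hamiltonian $H(t,x,\cdot)$ is the convex conjugate of $F(t,x,\cdot)$. The following assumption is always in force.

\begin{assumption}[Ellipticity and regularity]\label{ass:main}
The payoffs are bounded and uniformly continuous. Each $F(t,x,\cdot)$ is nonnegative, proper, convex, and lower semicontinuous, with effective domain in $\Theta$. For some $L<\infty$:
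\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $|H(t,x,0)|\le L$ and $|H(t,x,z)-H(t',x',z)|\le L(1+|z|)(|t-t'|+|x-x'|)$;
\item\label{H2} $x\mapsto H(t,x,z)+L(1+|z|)|x|^2$ is convex;
\item\label{H3} $D^2_zH$ exists, is bounded by $L$, and is $L$-Lipschitz in $(t,x,z)$, and $\nabla_zH(t,x,0)$ is $L$-Lipschitz in $(t,x)$, where space-time carries the parabolic metric.
\end{enumerate}
\end{assumption}

In particular, $\nabla_zH$ takes values in $\Theta$. The next assumption is used only where stated.

\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
On each time interval, $H$ satisfies Assumption~1 of~\cite{CCLRa}. The payoffs of each maturity are linearly independent modulo constants. For every $\lambda$ and $\eta\ne0$, the derivative $u$ in the direction $\eta$ of the solution $\phi^\lambda$ of~\eqref{eq:hjb} below is such that $D_z^2H(t,x,\cD\phi^\lambda)[\cD u,\cD u]$ does not vanish identically.
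\end{assumption}

\begin{remark}[Comparison of hypotheses]
Together, the two assumptions are the hypotheses of \cite[Theorem~3.2]{CCLRb}. Indeed, Assumption~1 of~\cite{CCLRa} contains \ref{H3} and the bound on $H(t,x,0)$. It also makes $H$ a supremum of uniformly elliptic operators whose derivatives $\partial_t$, $\nabla_x$, $\nabla_x^2$ are $O(1+|z|)$. This gives \ref{H1}, \ref{H2}, and the lower bound on $\beta$.
\end{remark}

\subsection{Duality and the optimality gap}

For $\lambda\in\R^{MP}$, let $\phi^\lambda$ be the bounded classical solution of the cascade
\begin{equation}\label{eq:hjb}
 \partial_t\phi^\lambda+H(t,x,\cD\phi^\lambda)=0\ \text{ on }[\tau_{p-1},\tau_p)\times\R^d,\qquad
 \phi^\lambda(\tau_p-,\cdot)=\phi^\lambda(\tau_p,\cdot)+\sum_{p(i)=p}\lambda_iG_i,
\end{equation}
with the convention $\phi^\lambda(T,\cdot)=0$; see Proposition~\ref{prop:EK}. Define
\[
 \Phi(\lambda):=\phi^\lambda(0,x_0),\qquad \theta^\lambda:=\nabla_zH(t,x,\cD\phi^\lambda).
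\]
By \cite[Section~2.6]{Kry80}, there is a law $\bP^\lambda\in\cS$ with characteristics $\theta^\lambda(t,X_t)$. Its uniqueness will follow from Theorem~\ref{thm:holder}. We use the following results.

\begin{prop}[Duality, from~\cite{CCLRb}]\label{prop:known}
The function $\Phi$ is finite and convex, $\cV=\Phi^*$, and an optimal law exists for every $\pi\in\fP$. Under Assumption~\ref{ass:nondeg}, $\Phi$ is strongly convex on compact convex sets, $\inte\fP\neq\varnothing$, and the maximizer $\lambda^\star(\pi)$ of $\lambda\cdot\pi-\Phi(\lambda)$ is unique and locally Lipschitz on $\inte\fP$.
\end{prop}

The first sentence is proved in Section~2 of~\cite{CCLRb}, and the second in its Section~3.2. For $\bQ$ of finite cost, define the \emph{gap}
\[
 \Delta(\bQ,\lambda):=\cJ(\bQ)+\Phi(\lambda)-\lambda\cdot\Pi(\bQ).
\]

\begin{lemma}[The gap controls the characteristics]\label{lem:gap}
We have $\Delta(\bP^\lambda,\lambda)=0$. For every $\bQ$ of finite cost,
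\[
 \E^\bQ\int_0^T|\theta^\bQ_t-\theta^\lambda(t,X_t)|^2dt\le2L\,\Delta(\bQ,\lambda).
\]
\end{lemma}

\begin{proof}
Put $z_t=\cD\phi^\lambda(t,X_t)$. Apply It\^o's formula to $\phi^\lambda(t,X_t)$ on each $[\tau_{p-1},\tau_p-\eps]$, sum over $p$, and let $\eps\downarrow0$. By bounded convergence for the endpoint terms and monotone convergence for the nonnegative integrands,
\[
 \Delta(\bQ,\lambda)=\E^\bQ\int_0^T\bigl[F(t,X_t,\theta^\bQ_t)+H(t,X_t,z_t)-\langle\theta^\bQ_t,z_t\rangle\bigr]dt .
\]
Under $\bP^\lambda$ the bracket vanishes, and the same computation shows that the cost is finite and the gap is zero. In general, \ref{H3} gives
$F(\theta)\ge\langle\theta,z+y\rangle-H(z)-\langle\nabla_zH(z),y\rangle-\frac L2|y|^2$ for every $y$. Maximizing over $y$ bounds the bracket below by $|\theta^\bQ_t-\theta^\lambda(t,X_t)|^2/(2L)$.
\end{proof}

\section{H\"older stability in arbitrary dimension}\label{sec:holder}

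By Lemma~\ref{lem:gap}, a law with a small gap nearly follows the feedback $\theta^\lambda$. We show that two laws with this property are close in $\AW$, and then apply this to calibration.

\subsection{A coupling estimate}

\begin{prop}[Laws that nearly follow the same feedback]\label{prop:coupling}
Let $\theta$ be a feedback such that, for some $K_0,N\ge1$,
\begin{equation}\label{eq:modulus}
 |\theta(t,x)-\theta(t,y)|\le K_0\,s^{-N}|x-y|^{3/4}.
\end{equation}
For $\bQ\in\cS$, put $D(\bQ):=\E^\bQ\int_0^T|\theta_t^\bQ-\theta(t,X_t)|^2dt$. Then, for all $\bQ,\bQ'\in\cS$,
\[
 \AW(\bQ,\bQ')\le C\bigl(D(\bQ)+D(\bQ')\bigr)^{\gamma},\qquad\gamma:=\frac1{64N+8},
\]
where $C$ depends only on $K_0,N,d,\kappa,\Lambda$, and the maturities.
\end{prop}

\begin{proof}
We compare each law with the diffusion driven by $\theta$. When the two processes separate, we add independent noise in the direction of their difference. A concave function of the distance then absorbs the irregularity of $\theta$. After each maturity the processes are brought together again, which keeps the exponent independent of $P$.

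\medskip
Mollifying $\theta$ in $x$ preserves \eqref{eq:modulus} and changes $D(\bQ)$ and $D(\bQ')$ arbitrarily little. We may therefore assume that $\theta$ is Lipschitz in $x$, provided that the Lipschitz constant does not enter the estimates. Let $\bP$ be the law of the associated diffusion. By the triangle inequality and the boundedness of $\AW$, it suffices to prove
\begin{equation}\label{eq:goal}
 \AW(\bP,\bQ)^2\le C\rho^{1/(16N+2)}\qquad\text{for all small $\rho>0$ with }D(\bQ)\le\rho^2 .
\end{equation}

Let $Y$ have law $\bQ$, and let $W=\int(\sigma^\bQ)^{-1}dM^Y$ be its Brownian motion. Let $W'$ be a scalar Brownian motion independent of $Y$. Choose Lipschitz functions $k,\bar k:\R_+\to[0,1]$ with $k^2+\bar k^2=1$, $k=0$ on $[0,\rho]$, and $k=1$ on $[2\rho,\infty)$. Solve
\[
 dX=\alpha(t,X)\,dt+\sigma(t,X)\,dB,\qquad dB=dW+e\,\bigl(k\,dW'-(1-\bar k)\,e\cdot dW\bigr),\qquad X_0=x_0 .
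\]
Here $Z=X-Y$, the functions $k,\bar k$ are evaluated at $|Z|$, and $e$ is the unit vector in the direction of $\sigma(t,X)^{-1}Z$, whose value is irrelevant when $|Z|\le\rho$. The coefficients are bounded and Lipschitz in $X$, so there is a strong solution. By L\'evy's theorem, $B$ is a Brownian motion in the filtration of $(Y,W')$. Hence $X$ has law $\bP$.

The path of $X$ after time $t$ is a function of $X_t$ and of the later increments of $B$, which are independent of the joint past. The path of $X$ up to time $t$ is a function of $(Y,W')$ up to time $t$, and $W'$ is independent of $Y$. These two facts show that the coupling is bicausal.

\medskip
We next derive a scalar inequality for the distance. Write $\Delta\alpha=\alpha(t,X)-\alpha^\bQ$, $\Delta\sigma=\sigma(t,X)-\sigma^\bQ$, and $\delta_t=|\theta^\bQ_t-\theta(t,Y_t)|$. Then
\[
 dZ=\Delta\alpha\,dt+\Delta\sigma\,dW+\sigma e\,\bigl(k\,dW'-(1-\bar k)\,e\cdot dW\bigr).
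\]
The vector $\sigma e$ is parallel to $Z$, and $\kappa\le|\sigma e|^2\le\Lambda$. Since $1-\bar k\le k$, the cost satisfies
\begin{equation}\label{eq:cost}
 \cC\le C\,\E\int_0^T\bigl(k^2+|\Delta\alpha|^2+|\Delta\sigma|^2\bigr)dt .
\end{equation}
Consider an interval $[t_1,t_2]$ on which $K_0s^{-N}\le K$, where $K\ge1$. On this interval,
\begin{equation}\label{eq:diff}
 |\Delta\alpha|+|\Delta\sigma|\le C\bigl(\min\{K|Z|^{3/4},1\}+\delta_t\bigr).
\end{equation}

Fix a smooth function $\mathsf n$ on $\R^d$ that equals $|x|$ for $|x|\ge1$ and takes values in $[\frac12,1]$ on the unit ball. Put $R=\rho\,\mathsf n(Z/\rho)$. Then $R\ge\frac12\max\{\rho,|Z|\}$, and $R\ge2\rho$ exactly when $|Z|\ge2\rho$. As a function of $Z$, $R$ has gradient bounded by $C$ and Hessian bounded by $C/R$. Where $k\ne0$ we have $R=|Z|$, so this Hessian annihilates $\sigma e$. It\^o's formula therefore gives $dR=b_t\,dt+dM_t$, where $M$ is a martingale and
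\[
 |b_t|\le C\Bigl(|\Delta\alpha|+\frac{|\Delta\sigma|^2}R\Bigr)\le C_1\Bigl(K^2\sqrt{R\wedge1}+\frac{\delta_t^2}\rho\Bigr),\qquad
 d\langle M\rangle_t\ge\kappa k^2dt .
\]
We used $\delta_t\le\rho+\delta_t^2/\rho$ for the drift and kept only the contribution of $W'$ to the bracket.

Let $\mu=\max\{1,4C_1/\kappa\}K^2$ and $f_K(R)=1-e^{-\mu R}$. Treating $R\ge2\rho$ and $R<2\rho$ separately, we see that the drift of $f_K(R)$ is at most
\[
 \mu e^{-\mu R}\Bigl(-\frac{\mu\kappa}4k^2+C_1K^2\sqrt{2\rho}+C_1\frac{\delta_t^2}\rho\Bigr).
\]
Since $\E\int\delta_t^2dt\le\rho^2$, it follows that for $t\in[t_1,t_2]$,
\[
 \E f_K(R_t)+\frac{\kappa\mu^2}4\E\int_{t_1}^te^{-\mu R}k^2\le\E f_K(R_{t_1})+CK^4\sqrt\rho .
\]
Now $k^2\le e^{-\mu R}k^2+f_K(R)$ and $R\wedge1\le2f_K(R)$. Hence, with $C$ independent of $K$,
\begin{equation}\label{eq:key}
 \E[R_{t_2}\wedge1]+\E\int_{t_1}^{t_2}k^2dt\le C\bigl(\E f_K(R_{t_1})+K^4\sqrt\rho\bigr).
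\end{equation}

\medskip
We now pass through the maturities. Put $a_p=\E[R_{\tau_p}\wedge1]$, so that $a_0\le\rho$, and put $\eps=\rho^{1/(8N+1)}$, so that $\eps^{-4N}\sqrt\rho=\sqrt\eps$. On the first half of $[\tau_{p-1},\tau_p]$, we may take $K$ independent of $\rho$. Then \eqref{eq:key} bounds $\E\int k^2dt$ over this half by $C(a_{p-1}+\sqrt\rho)$. This half therefore contains a deterministic time $t_*$ at which the event $\{R_{t_*}\ge2\rho\}$ has probability at most $C(a_{p-1}+\sqrt\rho)$.

Apply \eqref{eq:key} again on $[t_*,\tau_p-\eps]$, with $K=K_0\eps^{-N}$. Since $\E f_K(R_{t_*})\le2\mu\rho+C(a_{p-1}+\sqrt\rho)$, its right-hand side is at most $C(a_{p-1}+\sqrt\eps)$. Boundedness of the coefficients gives $\E|R_{\tau_p}-R_{\tau_p-\eps}|\le C\sqrt\eps$. Thus
\[
 a_p+\E\int_{\tau_{p-1}}^{\tau_p}k^2dt\le C(a_{p-1}+\sqrt\eps),
\]
and induction yields $\E\int_0^Tk^2dt\le C\sqrt\eps$.

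Finally, when $s\ge\eps$, \eqref{eq:diff} gives $|\Delta\alpha|^2+|\Delta\sigma|^2\le C(k^2+\eps^{-2N}\rho^{3/2}+\delta_t^2)$. The times with $s<\eps$ contribute at most $C\eps$ to~\eqref{eq:cost}. Hence $\cC\le C\sqrt\eps$, which is~\eqref{eq:goal}.
\end{proof}

\subsection{Stability of optimal and nearly optimal laws}

Lemma~\ref{lem:feedback} in the appendix shows that $\theta^\lambda$ satisfies~\eqref{eq:modulus}, uniformly for bounded $\lambda$, with $N=N(d,\kappa,\Lambda)$.

\begin{theorem}[H\"older continuity of calibrated laws]\label{thm:holder}
Under Assumption~\ref{ass:main}, there is $\gamma>0$, depending only on $d$, $\kappa$, and $\Lambda$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $R_0$ there is $C$ such that $\AW(\bP^\lambda,\bQ)\le C\Delta(\bQ,\lambda)^\gamma$ whenever $|\lambda|\le R_0$ and $\bQ$ has finite cost.
\item Let $\cK\subset\ri\fP$ be compact. For $\pi\in\cK$ the optimal law $\bP^{\star,\pi}$ is unique, and every $\bQ$ of finite cost satisfies
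\begin{equation}\label{eq:near}
 \AW(\bP^{\star,\pi},\bQ)\le C_\cK\Bigl(\bigl(\cJ(\bQ)-\cV(\pi)\bigr)^++|\Pi(\bQ)-\pi|\Bigr)^\gamma .
\end{equation}
In particular, $\AW(\bP^{\star,\pi},\bP^{\star,\pi'})\le C_\cK|\pi-\pi'|^\gamma$ for all $\pi,\pi'\in\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:coupling} to $\theta^\lambda$. We have $D(\bP^\lambda)=0$, and $D(\bQ)\le2L\Delta(\bQ,\lambda)$ by Lemma~\ref{lem:gap}. This proves (i).

The convex function $\cV$ is Lipschitz on a compact neighbourhood of $\cK$ in $\ri\fP$, and it has a subgradient at each $\pi\in\cK$ \cite[Theorems~10.4 and~23.4]{Roc}. Project this subgradient on the linear space parallel to the affine hull of $\fP$. The result $\lambda$ is still a subgradient, and $|\lambda|$ is at most the Lipschitz constant. Since $\cV=\Phi^*$, we have $\Phi(\lambda)=\lambda\cdot\pi-\cV(\pi)$, so
\[
 \Delta(\bQ,\lambda)=\cJ(\bQ)-\cV(\pi)-\lambda\cdot(\Pi(\bQ)-\pi).
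\]
Every optimal law at $\pi$ has gap zero, and hence equals $\bP^\lambda$ by (i). Estimate~\eqref{eq:near} now follows from (i). For the last assertion, take $\bQ=\bP^{\star,\pi'}$ and use the Lipschitz continuity of $\cV$.
\end{proof}

\begin{remark}[An a posteriori bound]
The gap in (i) involves only the cost of $\bQ$, its prices, and one value of the HJB cascade. It can be evaluated without knowing the optimizer. The constant in (i) depends on the payoffs only through their supremum norms.
\end{remark}

\section{The optimal exponent in dimension one}\label{sec:half}

In this section $d=1$, and subscripts $t$, $x$, $r$ on deterministic functions denote partial derivatives.

\subsection{Square-root stability for vanilla payoffs}

\begin{definition}[Vanilla payoffs]
Fix a finite set $\Sigma\subset\R$. Let $\cG_K$ be the set of Lipschitz functions $g$ that are $C^2$ on $\R\setminus\Sigma$ and satisfy $\|g\|_\infty+\Lip g+\sup_{\R\setminus\Sigma}|g''|\le K$. The payoffs are \emph{vanilla} if they belong to $\cG_K$ for some $\Sigma$ and $K$.
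\end{definition}

Puts in log-price coordinates are vanilla. Write $\mathcal W_1$ for the Wasserstein distance of order one, and $\bQ_t$ for the law of $X_t$ under $\bQ$.

\begin{theorem}[Exponent one half]\label{thm:half}
Suppose that $d=1$, that Assumption~\ref{ass:main} holds, and that the payoffs are vanilla. For every $R_0$ there is $C$ such that, for $|\lambda|,|\lambda'|\le R_0$,
\begin{equation}\label{eq:half}
 \AW(\bP^\lambda,\bP^{\lambda'})^2+\sup_{t\le T}\mathcal W_1(\bP^\lambda_t,\bP^{\lambda'}_t)\le C|\lambda-\lambda'| .
\end{equation}
If Assumption~\ref{ass:nondeg} also holds, then for every compact $\cK\subset\inte\fP$ and all $\pi,\pi'\in\cK$,
\[
 \AW(\bP^{\star,\pi},\bP^{\star,\pi'})\le C_\cK|\pi-\pi'|^{1/2},\qquad
 \sup_{t\le T}\mathcal W_1(\bP^{\star,\pi}_t,\bP^{\star,\pi'}_t)\le C_\cK|\pi-\pi'| .
\]
\end{theorem}

We first treat \emph{smooth} Hamiltonians, meaning that all derivatives of $H$ exist and are bounded when $z$ is bounded. By Proposition~\ref{prop:EK} and Schauder theory, all derivatives of the solutions are then bounded on each $[\tau_{p-1},t_1]\times\R$ with $t_1<\tau_p$. This justifies taking expectations in It\^o's formula on such intervals. Our constants will use only the convexity of $H$, the inclusion $\nabla_zH\in\Theta$, and \ref{H1}--\ref{H3}. These imply
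\begin{equation}\label{eq:Hder}
 |H_t|+|H_x|\le C(1+|z|),\qquad H_{xx}\ge-C(1+|z|),\qquad|\nabla_zH_x|\le C(1+|z|)^{1/2}.
\end{equation}
The last bound follows from the first and from $|D_z^2H_x|\le L$, by Taylor's formula with a step of length $(1+|z|)^{1/2}$.

\begin{lemma}[Energy along the optimal diffusion]\label{lem:energy}
Let $H$ be smooth. Let $\phi$ solve the HJB equation on $[\tau_{p-1},\tau_p)$ with terminal datum in $\cG_K$, and let $X$ be the diffusion with feedback $\theta=\nabla_zH(t,x,\cD\phi)$, started at time $\tau_{p-1}$ from any law. Then
\begin{equation}\label{eq:energy}
 \E\int_{\tau_{p-1}}^{\tau_p}|\theta_x(t,X_t)|^2dt\le C .
\end{equation}
Moreover, let $t_1<\tau_p$, and let $u$ be a smooth solution of $\cL^\theta u=0$ on $[\tau_{p-1},t_1]$ with bounded derivatives. Then
\begin{equation}\label{eq:energy2}
 \E\int_{\tau_{p-1}}^{t_1}u_{xx}(t,X_t)^2dt\le C\|u_x\|_\infty^2 .
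\end{equation}
The constants are uniform over $\cG_K$ and do not depend on $t_1$ or on the initial law.
\end{lemma}

\begin{proof}
We show that $w:=-\phi_t$ is bounded in $L^1$ along $X$, and then differentiate the equation twice in $x$. Write $\cL=\cL^\theta$, and evaluate all functions at $(t,X_t)$ inside expectations. By Lemma~\ref{lem:pointwise}, $|w|\le Cs^{-1/2}$ and $|\cL w|\le Cs^{-1/2}$. The same lemma provides a smooth compactly supported function $\chi(x)$, constant near each point of $\Sigma$, such that $|w|\le\chi w+C$ and $|w|\le C$ on the support of $\chi'$.

Using $\cL(y^2)=2y\cL y+\beta y_x^2$ and Young's inequality, we find
\[
 \cL\bigl((\chi'w)^2\bigr)\ge\tfrac\kappa2(\chi'w_x)^2-Cs^{-1/2},\qquad
 \cL(\chi w)\le\Lambda|\chi'w_x|+Cs^{-1/2}.
\]
Since $\chi'w$ is bounded, the first inequality gives $\E\int(\chi'w_x)^2dt\le C$. The second then gives
\begin{equation}\label{eq:L1}
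 \sup_{\tau_{p-1}\le t<\tau_p}\E|w(t,X_t)|\le C .
\end{equation}
Next, $\cL(s^{3/4}w^2)\ge\kappa s^{3/4}w_x^2-Cs^{-3/4}|w|$ and $s^{3/4}w^2\le C|w|$. By~\eqref{eq:L1}, it follows that $\E\int s^{3/4}w_x^2\,dt\le C$. Therefore
\begin{equation}\label{eq:mixed}
 \E\int(1+|w|)^{1/2}|w_x|\,dt\le\E\int\bigl(s^{-3/4}(1+|w|)+s^{3/4}w_x^2\bigr)dt\le C .
\end{equation}

Put $\mathcal E=D_z^2H[\cD\phi_x,\cD\phi_x]\ge0$. Differentiating the HJB equation twice, and using \eqref{eq:Hder} and Lemma~\ref{lem:pointwise}, we obtain
\[
 \mathcal E=-\cL\phi_{xx}-H_{xx}-2\langle\nabla_zH_x,\cD\phi_x\rangle
 \le-\cL\phi_{xx}+Cs^{-3/4}+C(1+|w|)^{1/2}|w_x| .
\]
Since $|\phi_{xx}|\le C(1+|w|)$, estimates \eqref{eq:L1} and~\eqref{eq:mixed} yield $\E\int\mathcal E\,dt\le C$. Now $\theta_x=\nabla_zH_x+D_z^2H\,\cD\phi_x$ and $0\preceq D_z^2H\preceq LI$. Hence $|\theta_x|^2\le Cs^{-1/2}+2L\mathcal E$, which proves~\eqref{eq:energy}.

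Finally, $\cL u_x=-\alpha_xu_x-\frac12\beta_xu_{xx}$, so
$\cL(u_x^2)\ge\frac\kappa2u_{xx}^2-C\|u_x\|_\infty^2(1+|\theta_x|^2)$.
Together with~\eqref{eq:energy}, this gives~\eqref{eq:energy2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
We interpolate between the two models on each interval and bound the derivative of the state in $L^1$. We then convert this into a bound on the cost of the synchronous coupling. We assume that $H$ is smooth until the last step.

\medskip
Fix $p$, data $g_0,g_1\in\cG_K$, and $\delta>0$ with $\Lip(g_1-g_0)\le\delta$. For $r\in[0,1]$, let $\phi^r$ solve the HJB equation on $[\tau_{p-1},\tau_p)$ with datum $(1-r)g_0+rg_1\in\cG_K$, and let $\theta^r$ be its feedback. Fix $t_1<\tau_p$.

The difference quotients of $r\mapsto\phi^r$ solve homogeneous linear equations with coefficients in $\Theta$ and datum $g_1-g_0$. They lie within $C\sqrt s$ of this datum by~\eqref{eq:sqrt}, and their derivatives are bounded for $t\le t_1$ by Schauder estimates. By compactness and the maximum principle, they converge locally uniformly, with their derivatives, to the bounded solution $u$ of
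\[
 \cL^{\theta^r}u=0,\qquad u(\tau_p,\cdot)=g_1-g_0 .
\]
The same argument shows that $u$ depends continuously on $r$. Thus $\theta^r$ is $C^1$ in $(r,x)$, with bounded derivatives for $t\le t_1$, and $\theta_r=D_z^2H\,\cD u$. Lemma~\ref{lem:gradient} gives $|u_x|\le C\delta$.

Let $X^r$ solve the SDE with feedback $\theta^r$ and a fixed Brownian motion $W$, starting at time $\tau_{p-1}$ from $(1-r)\xi_0+r\xi_1$. Here $\xi_0,\xi_1$ are square integrable and measurable with respect to the past. By \cite[Section~2.8]{Kry80}, $r\mapsto X^r_t$ is continuously differentiable in $L^2$, and its derivative $J$ satisfies
\[
 dJ=(\alpha_xJ+\alpha_r)\,dt+(\sigma_xJ+\sigma_r)\,dW,\qquad J_{\tau_{p-1}}=\xi_1-\xi_0 .
\]

To compensate the term $\alpha_xJ$, let $U$ solve $\cL^{\theta^r}U=0$ with $U(t_1,x)=x$, and put $m=U_x$. Lemma~\ref{lem:gradient}, applied to $U-x$, gives $|m|\le C$. We also have $\cL^{\theta^r}m=-\alpha_xm-\sigma\sigma_xm_x$. By Lemma~\ref{lem:energy}, along $X^r$,
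\begin{equation}\label{eq:three}
 \E\int_{\tau_{p-1}}^{t_1}\bigl(|\theta_x|^2+m_x^2+\delta^{-2}|\theta_r|^2\bigr)dt\le C .
\end{equation}
Let $f(J)=(\delta^2+J^2)^{1/2}$. The drift of $m(t,X^r_t)f(J_t)$ equals
\[
 (Jf'-f)(\alpha_xm+\sigma\sigma_xm_x)+f'\,(m\alpha_r+\sigma m_x\sigma_r)+\tfrac12mf''(\sigma_xJ+\sigma_r)^2 .
\]
We have $|Jf'-f|\le\delta$, $|f'|\le1$, $0\le f''\le1/\delta$, and $J^2f''\le\delta$. The drift is therefore at most $C\delta\,(1+|\theta_x|^2+m_x^2+\delta^{-2}|\theta_r|^2)$. Since $m(t_1,\cdot)=1$, \eqref{eq:three} yields
\begin{equation}\label{eq:J}
 \E|J_{t_1}|\le C\bigl(\E|\xi_1-\xi_0|+\delta\bigr),
\end{equation}
uniformly in $r$ and $t_1$. Integrating in $r$ gives the same bound for $\E|X^1_t-X^0_t|$ when $t<\tau_p$, and by continuity when $t=\tau_p$.

\medskip
We apply this to the cascades for $\lambda\neq\lambda'$. By Lemma~\ref{lem:pointwise} and backward induction, all their terminal data belong to one class $\cG_K$. The difference $\phi^\lambda-\phi^{\lambda'}$ solves a homogeneous linear equation on each interval, so Lemma~\ref{lem:gradient} allows us to take $\delta=C|\lambda-\lambda'|$ on all of them. Let $Z$ be the difference of the two diffusions driven by $W$, and let $\Delta\alpha,\Delta\sigma$ be the differences of their coefficients. This coupling is bicausal, as in the proof of Proposition~\ref{prop:coupling}. Forward induction in~\eqref{eq:J} gives
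\[
 \sup_t\E|Z_t|+\sup_{r,t}\E|J_t|\le C\delta,
\]
and in particular the bound on $\mathcal W_1$.

For the martingale part, apply It\^o's formula to $f_0(Z)=\sqrt{1+Z^2}-1$. We have $f_0(z)\le|z|$, $|f_0'(z)|\le|z|$, and $f_0''(z)\ge1-C|z|$. As $\Delta\alpha$ and $\Delta\sigma$ are bounded,
\[
 \E\int_0^T|\Delta\sigma|^2dt\le2\E|Z_T|+C\int_0^T\E|Z_t|\,dt\le C\delta .
\]
For the drift part, use the boundedness of $\Delta\alpha$, the estimate $|\alpha_x|\le Cs^{-3/2}$ of Lemma~\ref{lem:pointwise}, and~\eqref{eq:three}:
\[
 \E\Bigl(\int_{\tau_{p-1}}^{\tau_p}|\Delta\alpha|\,dt\Bigr)^2
 \le C\,\E\int_{\tau_{p-1}}^{\tau_p}s|\Delta\alpha|\,dt
 \le C\int_0^1\E\int_{\tau_{p-1}}^{\tau_p}\bigl(s^{-1/2}|J_t|+|\theta_r|\bigr)dt\,dr\le C\delta .
\]
This proves~\eqref{eq:half} for smooth $H$.

\medskip
For general $H$, extend it constantly in time outside $[0,T]$ and mollify it in $(t,x,z)$ at scale $1/n$. The resulting $H^n$ are smooth and convex in $z$, have $\nabla_zH^n\in\Theta$, and satisfy \ref{H1}--\ref{H3} uniformly in $n$. Also $|H^n-H|\le C(1+|z|)/n$. By Lemma~\ref{lem:pointwise}, the corresponding cascade $\phi^{n,\lambda}$ solves~\eqref{eq:hjb} up to an error $Cs^{-1/2}/n$. The maximum principle gives $\phi^{n,\lambda}\to\phi^\lambda$ uniformly, and \eqref{eq:scaled} then gives $\theta^{n,\lambda}\to\theta^\lambda$ pointwise.

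The feedbacks $\theta^{n,\lambda}$ satisfy~\eqref{eq:modulus} uniformly in $n$. Proposition~\ref{prop:coupling} and dominated convergence therefore show that their laws converge to $\bP^\lambda$ in $\AW$. By~\eqref{eq:doob}, both terms of~\eqref{eq:half} pass to the limit.

The assertions in terms of prices follow because $\bP^{\star,\pi}=\bP^{\lambda^\star(\pi)}$ and $\lambda^\star$ is Lipschitz on $\cK$ by Proposition~\ref{prop:known}.
\end{proof}

\subsection{Failure of every larger exponent}\label{subsec:sharp}

We consider a local volatility calibration in log-price coordinates. Take $x_0=0$, $\tau_1=1$, and $\tau_2=T=2$. At each maturity, use the puts $(j-e^x)^+$ for $j=1,2,3$, so that $\Sigma=\{0,\log2,\log3\}$. With $\mathcal N$ the standard normal distribution function and $n\ge1$, set
\begin{equation}\label{eq:example}
 h(v):=\int_0^v\bigl(1+\mathcal N(y-n)\bigr)dy,\qquad
 F(\alpha,\beta):=\begin{cases}h^*(\beta),&\alpha=-\beta/2,\\+\infty,&\text{otherwise.}\end{cases}
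\end{equation}
Then $H(a,b)=h(b-a/2)$. The HJB equation reads $\phi_t+h(\mathcal A\phi)=0$, where $\mathcal A=\frac12(\partial_{xx}-\partial_x)$.

Both assumptions hold for every $n$. Indeed, $h^*$ is nonnegative and bounded on its domain $[1,2]$. Thus $H$ is a countable supremum of uniformly elliptic affine functions with bounded constant coefficients, and its Hessian is bounded and Lipschitz. This gives Assumption~1 of~\cite{CCLRa}, as in the example of Section~2.2 there. A nontrivial combination of the puts has a kink, so it is not constant. Finally, given $\eta\ne0$, consider the interval ending at the last maturity where $\eta$ has a nonzero component. If the first variation satisfied $\mathcal Au\equiv0$ there, it would be independent of time and equal to its terminal datum, which has a kink. This is impossible, and non-degeneracy follows from $h''>0$.

\begin{theorem}[The exponent one half cannot be improved]\label{thm:sharp}
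For every $\gamma>1/2$ there are an integer $n$ and, for the cost~\eqref{eq:example}, a nonempty open set $\mathcal U\subset\inte\fP$ such that
\[
 \limsup_{\pi'\to\pi}\frac{\AW(\bP^{\star,\pi},\bP^{\star,\pi'})}{|\pi-\pi'|^\gamma}=+\infty\qquad\text{for every }\pi\in\mathcal U .
\]
\end{theorem}

Fix $\lambda\in(0,1)^6$, and put $w=-\phi^\lambda_t=h(\mathcal A\phi^\lambda)$ on $[1,2)\times\R$. There $\cL^{\theta^\lambda}w=0$, so $w(t,X_t)$ is a martingale under $\bP^\lambda$. The volatility is a function of this martingale:
\[
 \sigma=S(w),\qquad S:=(h'\circ h^{-1})^{1/2},\qquad
 \sigma_x=\varsigma(w)\,\sigma w_x,\qquad\varsigma:=\frac{S'}S=\frac{h''}{2h'^2}\circ h^{-1}.
\]
The next lemma says that the martingale leaves any compact subset of $(0,\infty)$ well before maturity.

\begin{lemma}[Exit before maturity]\label{lem:exit}
For all $0<a<b$ and $m>0$ there is $C$ such that, for $\eps\in(0,1)$,
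\[
 \bP^\lambda\bigl(a\le w(t,X_t)\le b\text{ for all }t\in[1,2-\eps]\bigr)\le C\eps^m .
\]
\end{lemma}

\begin{proof}
For $\bar x\in\Sigma$ put $y_{\bar x}=|x-\bar x|/\sqrt s$, and let $\Psi=s^{-m-1}\sum_{\bar x}e^{-y_{\bar x}}$. Outside $\Sigma$,
\[
 \cL^{\theta^\lambda}\Psi\le s^{-m-2}\sum_{\bar x}e^{-y_{\bar x}}\bigl(m+3-y_{\bar x}/2\bigr).
\]
By Lemma~\ref{lem:puts}(iii), there is $s_0\in(0,\frac13]$ such that $s\le s_0$ and $w\le b$ imply $y_{\bar x}\ge2m+6$ for all $\bar x$. Hence $\cL^{\theta^\lambda}\Psi\le0$ there. By Lemma~\ref{lem:puts}(iv), $s\le s_0$ and $w\ge a$ imply $\Psi\ge cs^{-m}$. For $\eps<s_0$, apply optional stopping to $\Psi(t,X_t)$ from time $2-s_0$ until $w(t,X_t)$ leaves $[a,b]$ or $t=2-\eps$. The initial value is at most $3s_0^{-m-1}$, which gives the claim. For $\eps\ge s_0$, enlarge $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We perturb the multipliers of the first maturity by an amount $\delta$. In any coupling, this separates the states at time $1$ by order $\delta$ on average. Afterwards both models have the same feedback, and we show that it amplifies the separation under every bicausal coupling. Fix $q\in(1,2)$ with $q-\frac12<\gamma$, and put $c_q=q(q-1)/2$.

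\medskip
We first choose $n$ and construct a test function. By Lemma~\ref{lem:puts}(i), $0<w(1,\cdot)\le M_0$ with $M_0$ independent of $n$ and $\lambda$. Moreover, $h(n)\ge n$ and
\[
 \int_{h(n)}^\infty\varsigma^2=\int_n^\infty\frac{h''(v)^2}{4h'(v)^3}\,dv\ge\frac1{32}\int_0^\infty\mathcal N'(y)^2dy=:c_0 .
\]
Choose $n\ge M_0+1$ with $c_qc_0(n-M_0)>4$. Now fix $\lambda\in(0,1)^6$; from here on, constants may depend on $n$ and $\lambda$.

Put $a=\frac12\min_{|x|\le3}w(1,x)$. Let $\chi:\R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,M_0]$ and to $1$ on $[M_0+1,\infty)$. Solve
\[
 (S^{2q}f')'+c_q\chi S^{2q}\varsigma^2f=0,\qquad f(a)=0,\quad f'(a)=1 .
\]
Then $f>0$ on $(a,M_0]$. Suppose that $f>0$ on all of $(a,\infty)$. The function $y=S^{2q}f'$ is then nonincreasing. It is also nonnegative, since otherwise $f$ would reach zero. As $1\le S^{2q}\le4$, at $u=h(n)$ we obtain
\[
 f(u)\ge\tfrac14(u-a)\,y(u),\qquad y(u)\ge c_qf(u)\int_u^\infty\varsigma^2 .
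\]
This contradicts the choice of $n$. So $f$ has a first zero $b>M_0$, and
\begin{equation}\label{eq:ode}
 f(a)=f(b)=0,\qquad f>0\ \text{ and }\ f''+2q\varsigma f'+c_q\varsigma^2f\ge0\quad\text{on }(a,b).
\end{equation}

\medskip
We next identify the prices. Put $\pi=\Pi(\bP^\lambda)$. Since $\Delta(\bP^\lambda,\lambda)=0$ and $\cV=\Phi^*$, the law $\bP^\lambda$ is optimal at $\pi$, and $\pi\in\partial\Phi(\lambda)$. Strict convexity of $\Phi$ implies $\pi\in\inte\fP$ \cite[Theorems~26.1 and~26.3]{Roc}. The prices obtained as $\lambda$ ranges over $(0,1)^6$ therefore form the nonempty open set $\mathcal U=(\lambda^\star)^{-1}((0,1)^6)$.

Let $\eta$ have components $(1,-2,1)$ at the first maturity and zero at the second. For small $\delta>0$, put $\lambda'=\lambda+\delta\eta$ and $\pi'=\Pi(\bP^{\lambda'})$. Strong convexity of $\Phi$ and the $\mathcal W_1$ bound in~\eqref{eq:half} give
\begin{equation}\label{eq:prices}
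 \eta\cdot(\pi'-\pi)\ge c\delta,\qquad|\pi'-\pi|\le C\delta .
\end{equation}
Let $(X,Y)$ be any bicausal coupling of $\bP^\lambda$ and $\bP^{\lambda'}$, with cost $\cC$. Put $Z=X-Y$ and $E=\{|X_1|\le3,\ |Z_1|<1\}$. The butterfly payoff associated with $\eta$ is Lipschitz and supported in $[0,\log3]$. Hence \eqref{eq:prices} and~\eqref{eq:doob} give $c\delta\le C\E[|Z_1|\mathbf 1_E]+C\cC$. Since $\cC$ is bounded, Jensen's inequality yields
\begin{equation}\label{eq:initial}
 \delta^q\le C\,\E\bigl[|Z_1|^q\mathbf 1_E\bigr]+C\,\cC .
\end{equation}

\medskip
We now follow $\Gamma_t=|Z_t|^qf(w(t,X_t))$ on the event $E$. Fix $\eps\in(0,1)$. Let $\zeta$ be the first time $t\ge1$ at which $w(t,X_t)\notin(a,b)$, or $|Z_t|=1$, or $t=2-\eps$. Write $\sigma=\sigma(t,X_t)$ and $\Delta\sigma=\sigma-\sigma(t,Y_t)$, and similarly $\Delta\beta$. By the Kunita--Watanabe inequality, $d\langle X,Y\rangle=(\sigma\,\sigma(t,Y_t)-\xi_t)\,dt$ with $\xi_t\ge0$. Thus
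\[
 d\langle Z\rangle=\bigl((\Delta\sigma)^2+2\xi_t\bigr)dt,\qquad
 d\langle Z,X\rangle=(\sigma\Delta\sigma+\xi_t)\,dt,\qquad
 \E\int_1^2\xi_t\,dt\le\cC .
\]
The function $|z|^q$ has a locally absolutely continuous derivative, so the It\^o--Tanaka formula applies. Before $\zeta$, the drift of $\Gamma$ vanishes on $\{Z=0\}$, and elsewhere it equals
\[
 \tfrac12|Z|^qf''\sigma^2w_x^2
 +q|Z|^{q-1}\sgn(Z)\Bigl(f'w_x(\sigma\Delta\sigma+\xi_t)-\tfrac12f\Delta\beta\Bigr)
 +c_q|Z|^{q-2}f\bigl((\Delta\sigma)^2+2\xi_t\bigr).
\]
By Lemma~\ref{lem:puts}(ii), $w_x$, $\sigma_x$, and $\sigma_{xx}$ are $O(\eps^{-N_1})$. Therefore $\Delta\sigma=\sigma_xZ+O(\eps^{-N_1}Z^2)$ and $\frac12\Delta\beta=\sigma\sigma_xZ+O(\eps^{-2N_1}Z^2)$. Using $|Z|\le1$ and $\sigma_x=\varsigma\sigma w_x$, and discarding the nonnegative term $2c_q|Z|^{q-2}f\xi_t$, we bound the drift below by
\[
 |Z|^q\Bigl[\tfrac12\sigma^2w_x^2\bigl(f''+2q\varsigma f'+c_q\varsigma^2f\bigr)+f\bigl(\tfrac12c_q\sigma_x^2-q\sigma\sigma_x\bigr)\Bigr]-C\eps^{-2N_1}(Z^2+\xi_t).
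\]
By~\eqref{eq:ode} and Young's inequality, the square bracket is at least $-Cf$, with $C$ independent of $\eps$. Taking expectations of $e^{Ct}\Gamma_t$ and using~\eqref{eq:doob}, we get
\[
 \E[\Gamma_1\mathbf 1_E]\le C\,\E[\Gamma_\zeta\mathbf 1_E]+C\eps^{-2N_1}\cC .
\]

On $E$ we have $w(1,X_1)\in[2a,M_0]\subset(a,b)$, so $\Gamma_1\ge c|Z_1|^q$. At time $\zeta$ there are three cases. If $w\in\{a,b\}$, then $\Gamma_\zeta=0$. If $|Z_\zeta|=1$, then $\Gamma_\zeta\le CZ_\zeta^2$. Otherwise $\Gamma_\zeta\le C$ and the event of Lemma~\ref{lem:exit} occurs. Together with~\eqref{eq:initial}, this shows that for every $m$,
\[
 \delta^q\le C_m\bigl(\eps^{-2N_1}\cC+\eps^m\bigr).
\]
Choose $\eps$ by $\eps^{2N_1}=\delta^{q-1}$, and take $m=4N_1/(q-1)$, so that $\eps^m=\delta^2$. For small $\delta$ we obtain $\cC\ge c\delta^{2q-1}$, with $c$ independent of the coupling. Thus $\AW(\bP^{\star,\pi},\bP^{\star,\pi'})\ge c\delta^{q-1/2}$. The conclusion follows from~\eqref{eq:prices} and $q-\frac12<\gamma$.
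\end{proof}

\begin{remark}[Scope of the results]
The cost in Theorem~\ref{thm:sharp} depends on $\gamma$. Thus $1/2$ is the largest exponent valid throughout the class of Theorem~\ref{thm:half}, although a particular cost may do better. We do not claim that the exponent of Theorem~\ref{thm:holder} is optimal, and we do not determine the best exponent for $d\ge2$ or for payoffs that are not vanilla. The constants may deteriorate near the boundary of $\fP$.
\end{remark}

\appendix

\section{Interior estimates for the HJB feedback}\label{app:interior}

Write $\cQ_\varrho(t,x)=[t,t+\varrho^2)\times B_\varrho(x)$, and let $[\,\cdot\,]_\nu$ be the parabolic H\"older seminorm. We use the linear maximum principle and the interior Schauder, $L^p$, and Harnack estimates as given in~\cite{Lie}. We also use the following classical result; see \cite{Kry83}, \cite{Wan}, and \cite[Chapter~XIV]{Lie}.

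\begin{prop}[Evans--Krylov theory]\label{prop:EK}
Let $\widetilde H(t,x,z)$ be convex and differentiable in $z$, with $|\nabla_a\widetilde H|\le L'$ and $\kappa I\preceq\nabla_b\widetilde H\preceq\Lambda I$, and let it satisfy \ref{H1} with constant $L'$. For each bounded uniformly continuous terminal datum, the equation $\partial_tu+\widetilde H(t,x,\cD u)=0$ has a unique bounded solution that is continuous up to the terminal time and classical before it. Moreover, there is $\nu=\nu(d,\kappa,\Lambda)\in(0,1)$ such that every classical solution on $\cQ_1$ with $|u|\le1$ satisfies $|\cD u|+[\cD u]_\nu\le C(d,\kappa,\Lambda,L')$ on $\cQ_{1/2}$.
\end{prop}

We need a rescaled form. Let $\phi$ solve the HJB equation on $[\tau_{p-1},\tau_p)$, fix $(t_0,y)$, and put $\varrho=(\tau_p-t_0)^{1/2}$. Suppose that $|\phi-\ell|\le m\varrho^2$ on $\cQ_\varrho(t_0,y)$, where $\ell$ is an affine function of $x$ and $m\ge1+|\nabla\ell|$. Then
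\begin{equation}\label{eq:scaled}
 |\cD\phi|+\varrho^\nu[\cD\phi]_\nu\le Cm\qquad\text{on }\cQ_{\varrho/2}(t_0,y).
\end{equation}
Indeed, $(\phi-\ell)(t_0+\varrho^2t,y+\varrho x)/(m\varrho^2)$ solves the equation with Hamiltonian
$m^{-1}H(t_0+\varrho^2t,y+\varrho x,\nabla\ell+m\varrho a,mb)$.
This Hamiltonian satisfies the hypotheses of the proposition with $L'$ depending only on $L,\Lambda,T$.

\begin{lemma}[Polynomial bound for the feedback]\label{lem:feedback}
For $|\lambda|\le R_0$, the feedback $\theta^\lambda$ satisfies~\eqref{eq:modulus} with $N=1+7/(2\nu)$. The constant $K_0$ depends only on $R_0,d,\kappa,\Lambda,L,T$, and the supremum norms of the payoffs.
\end{lemma}

\begin{proof}
We first obtain the H\"older exponent $\nu$, and then improve it on smaller cylinders. The maximum principle bounds $\phi=\phi^\lambda$. Fix $(t_0,y)$ and let $s=\tau_p-t_0$. By~\eqref{eq:scaled} with $\ell=0$ and $m=C/s$, we have $|\cD\phi|\le Cs^{-1}$ and $[\cD\phi]_\nu\le Cs^{-2}$ on $\cQ_{\sqrt s/2}(t_0,y)$, uniformly in $y$. By~\ref{H3},
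\begin{equation}\label{eq:gradH}
 |\nabla_zH(t,x,z)-\nabla_zH(t',x',z')|\le L|z-z'|+L(1+|z|)\bigl(|t-t'|^{1/2}+|x-x'|\bigr).
\end{equation}
Hence $[\theta^\lambda]_\nu\le Cs^{-2}$ on these cylinders.

For $\xi\in\R^d\setminus\{0\}$, put $u(t,x)=(\phi(t,x+\xi)-\phi(t,x))/|\xi|$ and
\[
 \bar\theta(t,x)=\int_0^1\nabla_zH\bigl(t,x,(1-r)\cD\phi(t,x)+r\cD\phi(t,x+\xi)\bigr)dr\in\Theta .
\]
By \ref{H1} and~\eqref{eq:gradH}, $|u|+|\cL^{\bar\theta}u|\le Cs^{-1}$ and $[\bar\theta]_\nu\le Cs^{-2}$. Take $\varrho_0=cs^{2/\nu}\le\sqrt s/2$. After rescaling $\cQ_{\varrho_0}(t_0,y)$ to unit size, the coefficients have bounded H\"older norm. The interior $L^p$ estimate with large $p$ and the Sobolev embedding give
\[
 [\nabla_xu(t_0,\cdot)]_{3/4;\,B_{\varrho_0/2}(y)}\le C\varrho_0^{-7/4}s^{-1}\le Cs^{-N}.
\]
Letting $\xi\to0$ along each coordinate axis gives the same bound for $\nabla_x^2\phi(t_0,\cdot)$. By~\eqref{eq:gradH}, this proves~\eqref{eq:modulus} for $|x-y|<\varrho_0/2$. For larger distances, use the boundedness of $\theta^\lambda$.
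\end{proof}

\section{One-dimensional estimates near a maturity}\label{app:oned}

The first lemma is classical, and its proof follows Kruzhkov's method of doubling the space variable~\cite{Kru}.

\begin{lemma}[Gradient bound]\label{lem:gradient}
Let $d=1$ and let $\theta$ be a feedback. Let $u$ be bounded and continuous on $[t_0,t_1]\times\R$ and classical for $t<t_1$. If $|\cL^\theta u|\le K$ and $\Lip u(t_1,\cdot)\le K$, then $|u_x|\le CK$, where $C=C(\kappa,\Lambda,T)$.
\end{lemma}

\begin{proof}
On $\{x\ge y\}$, consider the operator
\[
 \widehat\cL=\partial_t+\alpha(t,x)\partial_x+\alpha(t,y)\partial_y+\tfrac12\beta(t,x)\partial_{xx}+\tfrac12\beta(t,y)\partial_{yy}.
\]
The function $V=u(t,x)-u(t,y)$ satisfies $|\widehat\cL V|\le2K$. Put $A=2\Lambda+2$ and $\omega(r)=r+1-e^{-\mu r}$, where $\mu>0$ and $\kappa\mu^2-2\Lambda\mu\ge A$. Then
\[
 \widehat\cL[\omega(x-y)]\le\kappa\omega''+2\Lambda\omega'\le2\Lambda-Ae^{-\mu(x-y)}\le-2+A\omega .
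\]
The function $Ke^{A(t_1-t)}\omega(x-y)$ dominates $|V|$ at $t=t_1$ and on $\{x=y\}$. By the maximum principle, it does so everywhere. Finally, $\omega(r)\le(1+\mu)r$.
\end{proof}

We also use a quadratic barrier. Suppose that $u$ is bounded, $|\cL^\theta u|\le C$, and $u(\tau_p,x)\le\ell(x)+K'(x-y)^2$, where $\ell$ is affine with bounded slope. Since $\cL^\theta(e^s(x-y)^2)\le C$, the maximum principle gives
\begin{equation}\label{eq:barrier}
 u(t,x)\le\ell(x)+CK'(x-y)^2+C(1+K')s .
\end{equation}
The symmetric lower bound also holds. If $g=u(\tau_p,\cdot)$ is Lipschitz, then $|g(x)-g(y)|\le C(\varrho+(x-y)^2/\varrho)$ for every $\varrho>0$. Hence, for $\varrho\le\sqrt T$,
\begin{equation}\label{eq:sqrt}
 |u(t,x)-g(y)|\le C\varrho\qquad\text{if }s\le\varrho^2\text{ and }|x-y|\le\varrho .
\end{equation}

\begin{lemma}[Bounds for vanilla data]\label{lem:pointwise}
In the setting of Lemma~\ref{lem:energy}, let $w=-\phi_t$. Uniformly over $\cG_K$,
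\begin{gather*}
 |\phi|+|\phi_x|\le C,\qquad|w|+|\cL^\theta w|\le Cs^{-1/2},\qquad|\theta_x|\le Cs^{-3/2},\\
 |\cD\phi|\le C(1+|w|),\qquad|\cD\phi_x|\le C(1+|w|+|w_x|).
\end{gather*}
There is $\chi\in C_c^\infty(\R)$, constant near each point of $\Sigma$ and taken from a finite family determined by $\Sigma$, such that $|w|\le\chi w+C$ everywhere and $|w|\le C$ on the support of $\chi'$.
\end{lemma}

\begin{proof}
Let $g$ be the terminal datum. We have $\cL^{\bar\theta}\phi=-H(t,x,0)$ with $\bar\theta=\int_0^1\nabla_zH(t,x,r\cD\phi)\,dr$. The maximum principle and Lemma~\ref{lem:gradient} bound $\phi$ and $\phi_x$. By~\eqref{eq:sqrt}, we may apply~\eqref{eq:scaled} with $\ell=g(y)$ and $m=Cs^{-1/2}$, which gives $|\cD\phi|\le Cs^{-1/2}$. Next,
\[
 w=H(t,x,\cD\phi),\qquad\cL^\theta w=H_t,\qquad w_x=H_x+\alpha\phi_{xx}+\tfrac12\beta\phi_{xxx}.
\]
With \eqref{eq:Hder} and $\nabla_bH\ge\kappa$, these identities give the stated bounds on $w$, $\cL^\theta w$, $\cD\phi$, and $\cD\phi_x$. For $t_1=t+s/2$, apply Lemma~\ref{lem:gradient} to $(t_1-\cdot)\,w$ on $[t,t_1]$. This yields $|w_x|\le Cs^{-3/2}$, and hence the bound on $\theta_x$.

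It remains to construct $\chi$. Choose $\eps_0>0$ such that the closed intervals of radius $3\eps_0$ around the points of $\Sigma$ are disjoint. If $\dist(y,\Sigma)\ge\eps_0$, the tangent $\ell$ to $g$ at $y$ satisfies $|g-\ell|\le C(x-y)^2$ on $\R$. Then \eqref{eq:barrier} and~\eqref{eq:scaled} give $|w(t,y)|\le C$.

Let $\bar x\in\Sigma$ and $I=[\bar x-2\eps_0,\bar x+2\eps_0]$, and suppose that the jump of $g'$ at $\bar x$ is nonnegative. For each $y\in I$ there is an affine $\ell$ of bounded slope with $\ell(y)=g(y)$ and $g\ge\ell-C(x-y)^2$ on $\R$. The lower barrier gives $\phi(\tau_p-\eps,y)\ge g(y)-C\eps$. Hence
\[
 u^\eps(t,x):=\eps^{-1}\bigl(\phi(t-\eps,x)-\phi(t,x)\bigr)
\]
is at least $-C$ on $\{\tau_p\}\times I$. By the previous paragraph, it is also at least $-C$ for $x\in\partial I$. By~\ref{H1}, it solves a linear equation with coefficients in $\Theta$ and a source bounded by $Cs^{-1/2}$. The maximum principle applied to $u^\eps+C\sqrt s$ gives $u^\eps\ge-C$ on $I$. Letting $\eps\to0$, we get $w\ge-C$ on $I$. If the jump is negative, the same argument gives $w\le C$ on $I$.

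Take $\chi$ with $|\chi|\le1$, equal on $[\bar x-\eps_0,\bar x+\eps_0]$ to $1$ in the first case and to $-1$ in the second.
\end{proof}

\begin{lemma}[Positive combinations of puts]\label{lem:puts}
In the setting of Section~\ref{subsec:sharp}, let $\lambda\in(0,1)^6$. On $[1,2)\times\R$:
\begin{enumerate}[label=(\roman*)]
\item $w>0$, and $w(1,\cdot)\le M_0$ with $M_0$ independent of $n$ and $\lambda$;
\item $|w_x|+|\sigma_x|+|\sigma_{xx}|\le Cs^{-N_1}$ for some $N_1\ge1$;
\item for each $R$, $w\ge c_Rs^{-1/2}$ where $\dist(x,\Sigma)\le R\sqrt s$;
\item $w\le Cs^{-1}\exp(-\dist(x,\Sigma)/\sqrt s)$ for $s\le1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be the terminal datum and $\phi=\phi^\lambda$. We have $|\phi|\le6$, and the constants in Proposition~\ref{prop:EK} do not depend on $n$. This gives $M_0$.

For (ii), apply the Schauder estimate to $\cL^{\theta^\lambda}w=0$ on the cylinders of radius $\varrho_0=cs^{2/\nu}$ from the proof of Lemma~\ref{lem:feedback}. It bounds $w_x$ and $w_{xx}$ by powers of $1/s$. Since $S'$ and $S''$ are bounded, the same holds for $\sigma_x$ and $\sigma_{xx}$.

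As $h(v)\ge h'(0)v$, the function $\phi$ dominates the Black--Scholes price of $g$ with variance $h'(0)$. Hence $\phi\ge g$, and $\phi-g\ge c\sqrt s$ on $\Sigma$. The equation is autonomous, so comparison gives $\phi(t-\eps,\cdot)\ge\phi(t,\cdot)$, that is, $w\ge0$.

From now on, use $s$ as the time variable and put $\psi(s,x)=\phi-g=\int_0^sw(s',x)\,ds'$. The Krylov--Safonov Harnack inequality gives, for each $R\ge2$,
\begin{equation}\label{eq:harnack}
 w(s_1,x_1)\le C_R\,w(s_2,x_2)\qquad\text{if }2s_1\le s_2\le\min\{Rs_1,1\}\text{ and }|x_1-x_2|\le R\sqrt{s_2}.
\end{equation}
For $\bar x\in\Sigma$, we have $c\sqrt s\le\psi(s,\bar x)\le C\sqrt s$, the upper bound by~\eqref{eq:sqrt}. So for a small fixed $c_1>0$, $\psi(s/2,\bar x)-\psi(c_1s,\bar x)\ge c\sqrt s$. Thus $w(s_1,\bar x)\ge cs^{-1/2}$ for some $s_1\in[c_1s,s/2]$. With~\eqref{eq:harnack}, this proves (iii) and the positivity in (i).

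Outside $\Sigma$ we have $\mathcal Ag=0$, so $\partial_s\psi=\bar\beta\mathcal A\psi$ for some $\bar\beta\in[1,2]$. Moreover, $\psi$ is bounded and vanishes at $s=0$. The maximum principle on each component of $\R\setminus\Sigma$ gives, for every $\mu>0$,
\[
 \psi(s,x)\le\|\psi\|_\infty\,e^{(\mu^2+\mu)s}\sum_{\bar x\in\Sigma}e^{-\mu|x-\bar x|}.
\]
By~\eqref{eq:harnack}, $s\,w(s,x)\le C\int_{2s}^{3s}w(s',x)\,ds'\le C\psi(3s,x)$. Taking $\mu=s^{-1/2}$ proves (iv).
\end{proof}

\end{document}
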